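\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Comparing the Free Energies of Random Max-CSPs and\\ Spin Glasses One Clause at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones, Marwaha, Sandhu, and Shi related the free energy of a random Boolean Max-CSP, with random literal signs and large clause density, to that of a mixed spin glass. We give a short, elementary proof of their theorem, including its general form for coupled instances with restricted overlaps. The comparison rests on two observations:
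\begin{enumerate}
\item One centered clause has, up to scale, exactly the covariance of the whole spin glass.
\item Trading a clause for a Gaussian process with its covariance changes the expected free energy only at third order, however many configurations there are.
\end{enumerate}
Lindeberg's replacement method then applies directly, without Poissonization, differentiation of the free energy, integration by parts, or replicas. We also correct a misplaced scaling factor in the original statement.
\end{abstract}

\section{Introduction}

A random constraint satisfaction problem (CSP) on $n$ Boolean variables is a sum of $\alpha n$ independent clauses. A mean-field spin glass is a Gaussian process on the same hypercube. Jones, Marwaha, Sandhu, and Shi~\cite{JMSS} showed that when the literals have random signs and $\alpha$ is large, the free energy of the CSP is close to that of a spin glass determined by the noise stability of the predicate. They used this theorem to carry optimal values and overlap gaps from spin glasses to CSPs.

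Their proof moves continuously between the two models. It differentiates the sparse and the dense part by separate methods and finds that the results nearly cancel. Here we cut the spin glass into $\alpha n$ independent small copies of itself, one for each clause, and exchange clauses for copies one by one. A single inequality handles both sides of each exchange.

\subsection{Main results}

We first state the theorem for one instance. Section~\ref{sec:prelim} has the definitions.

\begin{theorem}[Free energy density]\label{thm:single}
Let $H$ be the Hamiltonian of a random CSP with $\alpha n\in\mathbb{N}$ independent clauses of a predicate $f:\{\pm1\}^k\to[-1,1]$, with uniformly random variables and signs. Let $H^\xi$ be the spin glass with mixture polynomial $\xi(s)=\operatorname{Stab}_s[f]-\widehat f(\varnothing)^2$. If $0<\beta\le\alpha/2$, then
\begin{equation}\label{eq:single}
\left|\frac{1}{\beta n}\E\log\sum_{\sigma}e^{\beta H(\sigma)}-\widehat f(\varnothing)-\frac{1}{\beta n}\E\log\sum_{\sigma}e^{\beta H^\xi(\sigma)/\sqrt\alpha}\right|\le\frac{48\beta^2}{\alpha^2}.
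\end{equation}
For every $t>0$, with probability at least $1-4e^{-\alpha nt^2/2}$, the inequality holds without the expectations and with $2t$ added on the right.
\end{theorem}

This is \cite[Theorem 1.1]{JMSS}, with one correction. There the factor $1/\sqrt\alpha$ is printed in front of the second logarithm. It belongs in the exponent, which is where the proof in \cite{JMSS} puts it: that interpolation ends at the Hamiltonian $H^\xi/\sqrt\alpha$. The printed formula is false in general. It is true in the range $\beta\ge\alpha^{2/3}$, where \cite{JMSS} applies it, and Remark~\ref{rmk:printed} proves both of these claims.

We prove the general form, \cite[Theorem 3.5]{JMSS}, with the same correction, as Theorem~\ref{thm:main}. It concerns $\ell$ coupled instances and allows any restriction on the $\ell$-tuple of assignments. Its error is $48\ell^2\beta^2/\alpha^2$ for $\beta\le\alpha/(2\ell)$. When the clause counts are integers, the bound in expectation holds at every $n$, with no $o_n(1)$ term. The only outside results we need are two textbook concentration inequalities, used to remove the expectations.

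Section~\ref{sec:main} contains the proof. Section~\ref{sec:value} recovers the comparison of optimal values and the transfer of overlap gaps. We do not revisit the separate step from overlap gaps to algorithmic lower bounds \cite[Section 6]{JMSS}. Appendix~\ref{app:counts} treats rounded and Poisson clause counts.

\subsection{Related work}

\paragraph*{Interpolation.}
The proof in \cite{JMSS} uses the interpolation of Guerra and Toninelli~\cite{GT}, following its use for cuts~\cite{DMS} and Panchenko's concise treatment of $k$SAT~\cite{Pan}. The number of clauses is first made Poisson. One derivative is computed by Gaussian integration by parts. The other is computed by Poisson integration by parts, followed by a series expansion of the logarithm in replicas. From that proof we keep the covariance computation (Lemma~\ref{lem:cov}) and the standard formula for the effect of one extra clause. Lemma~\ref{lem:expand} takes the place of both derivative calculations, and the Poisson model is no longer needed.

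\paragraph*{Replacing scalar couplings.}
The replacement method is Lindeberg's~\cite{Lin}, and Chatterjee~\cite{Cha} applied it to free energies. Korada and Montanari~\cite{KM} and Sen~\cite{Sen} used it to compare sparse and dense models; these are the closest precedents for our argument. They replace independent scalar edge weights and bound third derivatives of the free energy. A version for blocks of couplings appears in \cite[Appendix A.2]{AG}. To take that route here, one would first have to rewrite the CSP in terms of independent weights, for instance by listing the possible clauses and making their multiplicities Poisson. We work with the clauses as they are sampled.

\paragraph*{Replacing whole vectors.}
Free energies are also compared with those of Gaussian processes in high-dimensional statistics~\cite{CCK,ZR}. In particular, Sun~\cite{Sun} replaces whole vectors, as we do. His Taylor remainder involves the cube of the largest coordinate of a Gaussian summand. On the hypercube this has order $n^{3/2}$, which exceeds the free energy itself. Our remainder is instead an \emph{average} over coordinates, under a Gibbs measure that omits the summand being replaced. Omitting that summand is the familiar cavity idea, and it is used within a Lindeberg argument in \cite[Section 4.2]{KM}. Our contribution is to combine these ideas into a direct proof of the full theorem of \cite{JMSS}.

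\section{Preliminaries}\label{sec:prelim}

\subsection{Random CSPs and spin glasses}

Fix a distribution $\Lambda$ on predicates $f:\{\pm1\}^k\to[-1,1]$. In terms of the Fourier expansion $f(z)=\sum_{T\subseteq[k]}\widehat f(T)\prod_{r\in T}z_r$, the noise stability is $\operatorname{Stab}_s[f]=\sum_T\widehat f(T)^2s^{|T|}$. Set
\[
\mu=\E_{f\sim\Lambda}\,\widehat f(\varnothing),\qquad
\xi(s)=\E_{f\sim\Lambda}\sum_{T\ne\varnothing}\widehat f(T)^2s^{|T|}.
\]
Parseval's identity gives $\xi(1)\le1$. The \emph{overlap} of $\sigma,\tau\in\{\pm1\}^n$ is $R(\sigma,\tau)=\frac1n\sum_i\sigma_i\tau_i$.

\begin{definition}[Random CSP]
A \emph{random clause} is the function $c(\sigma)=f(\eps_1\sigma_{i_1},\dots,\eps_k\sigma_{i_k})$, where $f\sim\Lambda$, the $i_r$ are uniform in $[n]$, the $\eps_r$ are uniform signs, and all of these are independent. Its \emph{centered version} is $\bar c=c-\widehat f(\varnothing)$. The CSP Hamiltonian $H$ is $1/\alpha$ times a sum of $\alpha n$ independent random clauses.
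\end{definition}

\begin{definition}[Spin glass]
The spin glass $H^\xi$ is the centered Gaussian process on $\{\pm1\}^n$ with $\E H^\xi(\sigma)H^\xi(\tau)=n\,\xi(R(\sigma,\tau))$.
\end{definition}

\subsection{Free energy}

For a nonempty finite set $U$ and a function $h:U\to\R$, write $F(h)=\log\sum_{x\in U}e^{h(x)}$. Adding a constant to $h$ adds the same constant to $F(h)$. Moreover,
\begin{equation}\label{eq:basic}
|F(h)-F(h')|\le\max_U|h-h'|,\qquad 0\le F(h)-\max_Uh\le\log|U|.
\end{equation}

\subsection{Concentration inequalities}

\begin{fact}[{\cite[Theorems 6.2 and 5.6]{BLM}}]\label{fact:conc}
Let $\Phi$ be a real function of finitely many independent random inputs. Suppose that one of the following holds:
\begin{enumerate}
\item Changing only input $a$ changes $\Phi$ by at most $\gamma_a$, where $\sum_a\gamma_a^2\le4L^2$.
\item The inputs are standard Gaussians, and $\Phi$ is $L$-Lipschitz in the Euclidean norm.
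\end{enumerate}
Then $\Pr[|\Phi-\E\Phi|>t]\le2e^{-t^2/(2L^2)}$ for all $t>0$.
\end{fact}

\section{Clauses can be traded for spin glasses}\label{sec:main}

In a coupled model, $\ell$ observed instances are assembled from $\ell'$ independent hidden ones.

\begin{definition}[Coupled models {\cite[Definition 3.1]{JMSS}}]
Let $A\in\{0,1\}^{\ell\times\ell'}$ and $b\in\R_{\ge0}^{\ell'}$ satisfy $(Ab)_i=1$ for every $i$. For each $j\in[\ell']$, take $b_j\alpha n$ random clauses $c_{j,a}$ and a spin glass $H^\xi_j$. The clauses are mutually independent, and so are the spin glasses. The \emph{grand Hamiltonians} at $\bx=(\bx_1,\dots,\bx_\ell)\in(\{\pm1\}^n)^\ell$ are\footnote{So every clause has weight $1/\alpha$, and $b_j$ scales the variance of the $j$th spin glass. This is the normalization used in the proof in \cite{JMSS}. It gives each observed instance the law of a single instance.}
\[
\cH(\bx)=\frac1\alpha\sum_{i,j}A_{ij}\sum_{a=1}^{b_j\alpha n}c_{j,a}(\bx_i),\qquad
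\cG(\bx)=\sum_{i,j}A_{ij}\sqrt{b_j}\,H^\xi_j(\bx_i).
\]
Given a nonempty $U\subseteq(\{\pm1\}^n)^\ell$, the \emph{free energy density} of a function $h$ on $U$ is
\[
\phi_h(\beta)=\frac{F(\beta h)}{\beta\ell n}=\frac1{\beta\ell n}\log\sum_{\bx\in U}e^{\beta h(\bx)}.
\]
\end{definition}

In \cite{JMSS}, the set $U$ consists of the tuples whose overlaps lie in a prescribed region. Its form plays no role here.

\begin{theorem}[General version of Theorem~\ref{thm:single}]\label{thm:main}
Let $\cH,\cG$ be as above, with every $b_j\alpha n$ an integer. For every nonempty $U\subseteq(\{\pm1\}^n)^\ell$ and $0<\beta\le\alpha/(2\ell)$,
\begin{equation}\label{eq:main}
\left|\E\phi_{\cH}(\beta)-\mu-\E\phi_{\cG/\sqrt\alpha}(\beta)\right|\le\frac{48\ell^2\beta^2}{\alpha^2}.
\end{equation}
For every $t>0$, with probability at least $1-4e^{-\alpha nt^2/2}$, the inequality holds without the expectations and with $2t$ added on the right.
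\end{theorem}

Theorem~\ref{thm:single} is the case $\ell=\ell'=1$, $U=\{\pm1\}^n$, with a single predicate. Taking $t=n^{-1/4}$ makes the random error $o_n(1)$ with high probability. If the clause counts must be rounded, the only change is a further $o_n(1)$ error (Appendix~\ref{app:counts}).

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{The covariance of a clause}

\begin{lemma}\label{lem:cov}
A random clause satisfies $\E\bar c(\sigma)=0$ and $\E\bar c(\sigma)\bar c(\tau)=\xi(R(\sigma,\tau))$.
\end{lemma}

\begin{proof}
We have $\bar c(\sigma)=\sum_{T\ne\varnothing}\widehat f(T)\prod_{r\in T}\eps_r\sigma_{i_r}$. Averaging over the signs kills every term of this sum, and every cross term of $\bar c(\sigma)\bar c(\tau)$. The diagonal term $\widehat f(T)^2\prod_{r\in T}\sigma_{i_r}\tau_{i_r}$ averages over the independent indices to $\widehat f(T)^2R(\sigma,\tau)^{|T|}$.
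\end{proof}

\subsubsection{The cost of a trade}

Let $\psi(w)=|w|^3e^{|w|}$. In the next lemma, centering keeps the argument of the logarithm in $[1,\infty)$, so no bound on $Y$ is needed.

\begin{lemma}\label{lem:expand}
Let $\av{\cdot}$ be the average under any probability measure on a finite set $U$. For $Y:U\to\R$ and $W=Y-\av Y$,
\[
\left|\log\av{e^Y}-\av Y-\tfrac12\av{W^2}\right|\le\tfrac13\av{\psi(W)}.
\]
\end{lemma}

\begin{proof}
With $v=\frac12\av{W^2}$, the left side is $|\log\av{e^W}-v|$. Since $\av W=0$, we have $\av{e^W}\ge1$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so
\[
\left|\log\av{e^W}-\log(1+v)\right|\le\left|\av{e^W-1-W-\tfrac12W^2}\right|\le\tfrac16\av{\psi(W)}.
\]
Also $|\log(1+v)-v|\le\frac12v^2\le\frac18\av{W^4}\le\frac18\av{\psi(W)}$. Add the two bounds.
\end{proof}

\begin{proposition}\label{prop:swap}
Let $X_1,\dots,X_m$ be independent, bounded, mean-zero random functions on a nonempty finite set $U$, with $|X_a(x)-X_a(y)|\le\delta_a\le1$ for all $x,y$. Let $G$ be a centered Gaussian process with the covariance of $X=\sum_aX_a$. For every fixed $h:U\to\R$,
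\[
|\E F(h+X)-\E F(h+G)|\le6\sum_a\delta_a^3.
\]
\end{proposition}

\begin{proof}
First let $m=1$ and $\delta=\delta_1$. Let $\av\cdot$ be the average under the nonrandom probability measure proportional to $e^h$, so that
\[
F(h+Y)=F(h)+\log\av{e^Y}.
\]
Apply Lemma~\ref{lem:expand} to $Y=X$ and to $Y=G$, and take expectations. In both cases $\E\av Y=0$. Each $W(x)=Y(x)-\av Y$ is a fixed linear combination of the values of $Y$, so $\E W(x)^2$ is also the same in both cases. Only the remainders are left.

For $Y=X$, we have $|W(x)|\le\delta$, and so $\E\psi(W(x))\le3\delta^3$. For $Y=G$, the variable $W(x)$ is a centered Gaussian with the same variance, which is therefore at most $\delta^2$. With $g$ a standard Gaussian, Cauchy--Schwarz gives
\[
\E\psi(W(x))\le\delta^3\,\E\big[|g|^3e^{|g|}\big]\le\delta^3\sqrt{\E g^6\;\E e^{2|g|}}\le\delta^3\sqrt{15\cdot2e^2}\le15\delta^3.
\]
The two expected free energies thus differ by at most $\frac13(3+15)\delta^3=6\delta^3$.

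For general $m$, realize $G$ as $\sum_aG_a$, where $G_a$ is a centered Gaussian process with the covariance of $X_a$ and all $2m$ summands are independent. Replace $X_a$ by $G_a$ for $a=1,\dots,m$ in turn. At each step, condition on the other summands, absorb them into $h$, and use the case $m=1$.
\end{proof}

\subsubsection{Trading all the clauses}

Let $d_j=\sum_iA_{ij}$. Since $d_j\le\ell$ and $(Ab)_i=1$,
\begin{equation}\label{eq:degrees}
\sum_jb_jd_j=\ell,\qquad\sum_jb_jd_j^2\le\ell^2,\qquad\sum_jb_jd_j^3\le\ell^3.
\end{equation}
Centering the clauses gives
\[
\beta\cH=K+X,\qquad X=\sum_{j,a}X_{j,a},\qquad X_{j,a}(\bx)=\frac\beta\alpha\sum_iA_{ij}\,\bar c_{j,a}(\bx_i).
\]
Here $K$ does not depend on $\bx$, and $\E K=\frac\beta\alpha\sum_j(b_j\alpha n)d_j\mu=\beta\ell n\mu$. By Lemma~\ref{lem:cov}, the $X_{j,a}$ have mean zero and
\[
\E X(\bx)X(\by)=\frac{\beta^2}{\alpha^2}\sum_jb_j\alpha n\sum_{i,i'}A_{ij}A_{i'j}\,\xi(R(\bx_i,\by_{i'}))=\frac{\beta^2}\alpha\,\E\cG(\bx)\cG(\by).
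\]
Clauses take values in $[-1,1]$, so two values of $X_{j,a}$ differ by at most $2d_j\beta/\alpha\le1$. Proposition~\ref{prop:swap}, with $h=0$ and $G=\beta\cG/\sqrt\alpha$, now gives
\[
\left|\E F(\beta\cH)-\beta\ell n\mu-\E F(\beta\cG/\sqrt\alpha)\right|\le6\sum_jb_j\alpha n\Big(\frac{2d_j\beta}\alpha\Big)^3\le\frac{48\ell^3n\beta^3}{\alpha^2}.
\]
Dividing by $\beta\ell n$ proves \eqref{eq:main}.

\subsubsection{Removing the expectations}

We check that Fact~\ref{fact:conc} applies to both free energy densities with $L=1/\sqrt{\alpha n}$. By \eqref{eq:basic}, changing the clause $c_{j,a}$ changes $\phi_\cH(\beta)$ by at most $2d_j/(\alpha\ell n)$. By \eqref{eq:degrees}, the squares of these bounds sum over all clauses to at most $4/(\alpha n)$.

For the spin glass, write $\cG(\bx)=u_\bx\cdot J$ with $J$ a standard Gaussian vector. Then $\|u_\bx\|_2$ is the standard deviation of $\cG(\bx)$. This is at most $\ell\sqrt n$, because $\cG(\bx)$ is a sum of $\ell$ variables of variance $n\xi(1)\le n$. By \eqref{eq:basic}, $\phi_{\cG/\sqrt\alpha}(\beta)$ is $L$-Lipschitz in $J$. A union bound over the two models completes the proof of Theorem~\ref{thm:main}.\qed

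\section{Optimal values and overlap gaps}\label{sec:value}

We pass to zero temperature as in \cite[Sections 4 and 5]{JMSS}. Write $M_h=\frac1{\ell n}\max_Uh$. Since $|U|\le2^{\ell n}$, \eqref{eq:basic} gives
\begin{equation}\label{eq:max}
0\le\phi_h(\beta)-M_h\le\frac{\log2}\beta.
\end{equation}

\begin{corollary}\label{cor:max}
Let $\cH,\cG,U$ be as in Theorem~\ref{thm:main}, and let $\alpha\ge\ell$. Then
\[
\left|\E M_\cH-\mu-\frac{\E M_\cG}{\sqrt\alpha}\right|\le6\Big(\frac\ell\alpha\Big)^{2/3}.
\]
The expectations can be removed at the same cost as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} and \eqref{eq:max} with $\beta=\frac14(\alpha/\ell)^{2/3}\le\alpha/(2\ell)$. The errors add up to $(3+4\log2)(\ell/\alpha)^{2/3}$.
\end{proof}

An overlap gap property at value $v$, in the generic sense of \cite[Section 5]{JMSS}, says that $M_h\le v$ when $U$ is the set of tuples with forbidden overlaps. Fix $\ell$ and $\eps>0$, and take $\alpha\ge\ell$ with $6\ell^{2/3}\alpha^{-1/6}<\eps$. Corollary~\ref{cor:max} then transfers the property in both directions:
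\[
M_\cG\le v\ \Longrightarrow\ M_\cH\le\mu+\frac{v+\eps}{\sqrt\alpha},\qquad\quad
M_\cH\le\mu+\frac v{\sqrt\alpha}\ \Longrightarrow\ M_\cG\le v+\eps,
\]
where each inequality is understood to hold with high probability as $n\to\infty$.

\begin{remark}[The printed scaling]\label{rmk:printed}
The statements in \cite{JMSS} have $\phi_\cG(\beta)/\sqrt\alpha$ in place of $\phi_{\cG/\sqrt\alpha}(\beta)$. For $\alpha\ge1$, \eqref{eq:max} shows that each of these exceeds $M_\cG/\sqrt\alpha$ by an amount in $[0,(\log2)/\beta]$. If $\beta\ge\alpha^{2/3}$, then $1/\beta\le\beta^2/\alpha^2$. So for $\alpha^{2/3}\le\beta\le\alpha/(2\ell)$, Theorem~\ref{thm:main} also holds with the printed scaling, with $49$ in place of $48$.

Without a lower bound on $\beta$, the printed version fails for every predicate. Take $\ell=1$, $U=\{\pm1\}^n$, and $\beta=1$. Convexity of $F$ gives $\E\phi_\cH(1)\ge\mu+\log2$, and concavity of the logarithm gives $\E\phi_\cG(1)\le\log2+\frac12$. Hence, for all $n$,
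\[
\E\phi_\cH(1)-\mu-\frac{\E\phi_\cG(1)}{\sqrt\alpha}\ge\log2-\frac{\log2+1/2}{\sqrt\alpha},
\]
which is not $O(\alpha^{-2})$.
\end{remark}

\section{Discussion}

The hypercube and the random signs enter the comparison only through Lemma~\ref{lem:cov}, which identifies the Gaussian process. To see this, let $H=\frac1\alpha\sum_{a\le\alpha n}c_a$ for any independent random functions $c_a:U\to[-1,1]$ on a nonempty finite set, and let $0<\beta\le\alpha/4$. Apply Proposition~\ref{prop:swap} with $h=\beta\,\E H$, $X_a=\frac\beta\alpha(c_a-\E c_a)$, and $\delta_a=4\beta/\alpha$. It shows that $\frac1{\beta n}\E F(\beta H)$ changes by at most $384\beta^2/\alpha^2$ when $H$ is replaced by the Gaussian process with the same mean and covariance.

This covers larger alphabets and unsigned literals, two settings raised in \cite[Section 7]{JMSS}. The resulting process need not be a mixed spin glass of the form $H^\xi$, and we make no claim about its ground state or its overlap gaps.

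\appendix

\section{Other clause counts}\label{app:counts}

Fix $A,b,\alpha$, and $0<\beta\le\alpha/(2\ell)$. We show that rounded or Poisson clause counts add only $o_n(1)$ to the error in Theorem~\ref{thm:main}, both in expectation and with high probability.

Suppose first that hidden instance $j$ has $m_j=\lfloor b_j\alpha n\rfloor$ clauses. For each $j$, add to $X$ an independent summand of the form $X_{j,a}$, built from a fresh clause and multiplied by $\sqrt{b_j\alpha n-m_j}$. The covariance is then exactly that of $\beta\cG/\sqrt\alpha$. Each new summand is at most $1$ in absolute value. Together they change $F$ by at most $\ell'$, and the bound of Proposition~\ref{prop:swap} by at most $6\ell'$. Also $|\E K-\beta\ell n\mu|\le\ell'$. So \eqref{eq:main} holds with $8\ell'/(\beta\ell n)$ added on the right. The concentration argument is unchanged.

Now suppose that the counts $m_j'$ are rounded up, or are Poisson with means $b_j\alpha n$. In either case $\E|m_j'-m_j|=O(\sqrt n)$. Draw both models from the same sequences of clauses. Adding or deleting one clause changes $\phi_\cH(\beta)$ by at most $1/(\alpha n)$, so the expected absolute difference of the two free energy densities is $O(n^{-1/2})$. By Markov's inequality, the difference is also $o_n(1)$ with high probability.

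\end{document}
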